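# Bounded bundles in binary Benders' decomposition

Claude

*Autonomous unpublished manuscript*

### Memory lower bounds that survive fractional queries, with application to chance-constrained problems

**Abstract** We study the minimization over $\{0,1\}^m$ of a maximum of $N$ affine functions given by a first-order oracle. The cutting-plane method solves this problem in $N+1$ calls if it keeps all its cuts. We prove that no way of deleting, aggregating or compressing cuts preserves this guarantee, even up to a polynomial, when the number of bits kept between calls is bounded by a fixed polynomial in $m$. For every such bound and every $\epsilon>0$, there are instances with $N\le 2^{(\log m)^{2+\epsilon}}$ on which every randomized algorithm needs $2^{m^\gamma}$ calls, where $\gamma=\gamma(\epsilon)>0$. The oracle is exact and may be called anywhere in $[0,1]^m$, and all other computation is free. The same bounds hold for Benders' decomposition of chance-constrained problems with finite support and a polyhedral objective.

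**Keywords** Benders' decomposition, bundle methods, cut aggregation, oracle complexity, memory lower bounds, chance-constrained problems

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60 · 68Q17

## 1 Introduction

Benders' decomposition applies the Cutting-Plane Method (CPM) [15] to the value function of a subproblem. Each iteration adds a cut to the master problem, so an implementation must eventually decide what to forget. Over a convex feasible set this is well understood. Aggregation allows bundle methods to converge with a bounded number of cuts [16], and the ellipsoid method needs only polynomially many bits and oracle calls [12].

For binary feasible sets, van Ackooij, Frangioni and de Oliveira [1] developed trust-region and level methods with inexact oracles. They observe in [1, §4.4] that aggregation depends on the convexity of the master problem. They therefore allow only finitely many bundle resets, which gives no a priori bound on the bundle size. This leaves open whether some other device can replace aggregation.

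We show that, in the worst case, none can. Convergence alone is not the difficulty, since enumeration needs almost no memory. The question is whether a method with a small bundle can stay comparable to the CPM. For every polynomial memory bound, we construct instances on which the CPM takes quasi-polynomially many calls, whereas every method obeying the bound takes $2^{m^\gamma}$.

Trade-offs between memory and oracle calls have been studied intensively in the continuous case. Following a question of Woodworth and Srebro [20], lower bounds were obtained in [18] and strengthened in [6, 7, 9, 19, 21]. They concern memory below roughly $m^2$ times the number of accuracy bits, because beyond that threshold the continuous problem is easy. Our bounds hold for memory $m^a$ with $a$ arbitrary, for small integer data and constant accuracy. The information complexity bounds for integer variables [3] are already exponential with unlimited memory, so they do not measure the cost of forgetting. Superpolynomial trade-offs for superlinear space are known for resolution [4], where the permitted inferences are fixed. We put no restriction on inferences.

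The main obstacle is that Benders' methods may call the oracle at fractional points. In hidden constraint problems [5] one submits a binary point and learns about one violated constraint, and allowing mixed trials changes the problem considerably [2]. In our setting, a cut involving few variables can typically be exposed by fixing these variables and setting the others to $1/2$. We must therefore hide the cuts from fractional queries, while a small number of them still excludes every non-optimal binary point.

Several ingredients come from earlier work. Multiplying costs across layers is classical in pebbling [17] and is also the strategy of [6]. Secret labels are used as in [11], and the union bound over memory states follows [8]. Our expansion lemma adapts an argument of Kalev and Ta-Shma [14]. List recovery of tensor codes is studied in [13], and our filter is a form of singleton arc consistency [10]. The new ingredients are a tensor code over a polynomial ring on which this filter works for lists far longer than the code, and its embedding in a polyhedral function.

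Section 2 describes the model and states the result. Section 3 constructs the code, and Section 4 proves the lower bound. Section 5 treats chance-constrained problems, and Section 6 lists what remains open. Logarithms are in base 2.

## 2 Benders' decomposition with bounded memory

We consider

$$\min\{\,v(z): z\in\{0,1\}^m\,\},\qquad v(z)=\max_{1\le j\le N} l_j(z),\tag{1}$$

where the *pieces* $l_j$ are affine. Thus $v$ is the value function of the linear subproblem $\min\{w: l_j(z)\le w \text{ for all } j\}$. Given any $z\in[0,1]^m$, the oracle returns all pieces active at $z$, and hence $v(z)$ and $\partial v(z)$.

The CPM [1, Algorithm 1] minimizes over $\{0,1\}^m$ the maximum of the pieces in its bundle, calls the oracle at the minimizer, and adds an active piece. It stops when the best value found meets the master bound.

**Lemma 1** *The CPM solves (1) with at most $N+1$ oracle calls.*

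*Proof* If the piece returned is already in the bundle, the value at the iterate equals the master bound, and the next stopping test succeeds. Every other call adds a new piece. □

An *$S$-bit algorithm* has a state in $\{0,1\}^S$. Each query is a function of the current state, and the next state is a function of the current state and the answer. The output is a binary point determined by the final state. These functions are arbitrary, and may also depend on the iteration counter and on a random seed of unlimited length.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $m,S,c,D$ be positive integers, put $h=\lceil\log S\rceil$, and assume*

$$2\le c\le h,\qquad h^{C_0D}\le m\le S.$$

*Then there is a distribution on problems (1), with optimal value $0$, integer coefficients of magnitude $O(m^2)$, and*

$$N\le S^{\,C_0c^2D},$$

*such that every $S$-bit algorithm making at most $S^{\,c^D}$ calls in $[0,1]^m$ outputs a point with $v(z)<1$ with probability at most $2/m$.*

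The exponent of the instance size is linear in $D$, while that of the lower bound is exponential in $D$. Two choices of the parameters are of particular interest.

**Corollary 1** *Fix an integer $a\ge1$. For all large $m$, the following hold for $m^a$-bit algorithms that solve (1) with probability at least $1/2$.*

*(i) For every $\epsilon\in(0,1)$, more than $2^{m^\gamma}$ calls are needed on some instance with $N\le2^{(\log m)^{2+\epsilon}}$, where $\gamma=\epsilon/(4C_0)$.*

*(ii) For every $L$ there is a polynomial $N(m)$ such that more than $N(m)^L$ calls are needed on some instance with at most $N(m)$ pieces.*

*Proof* Take $S=m^a$. For (i), let $c=\lceil h^{\epsilon/2}\rceil$ and $D=\lfloor\log m/(C_0\log h)\rfloor$. For large $m$ we have $c^D\ge m^\gamma$ and $\log N=O((\log m)^{2+\epsilon}/\log\log m)$. For (ii), let $c=2$ and take a constant $D$ with $2^D\ge L\lceil4C_0D\rceil$. □

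Some comments on the model are in order.

– A method that stores $B$ inequalities or vectors with $\beta$-bit coefficients is an $O(Bm\beta)$-bit algorithm. It is irrelevant whether these are oracle cuts, aggregated cuts, reverse-region constraints or stability centers. Corollary 1 thus covers the methods of [1], with any reset rule that keeps $B$ and $\beta$ polynomial in $m$.

– Exact answers are admissible for the on-demand oracle of [1], whatever the target and accuracy. The bound therefore applies to every method that must work with all implementations of that oracle.

– Everything stored between calls counts as memory, including a cut pool. Storage of real numbers with unlimited precision is not covered.

## 3 A code that can be recognized by local deletions

The hard instance will have many layers. To reach the cuts of one layer, an algorithm must present information from the previous one. We want this to be economical only when the information consists of complete codewords. Since the instance must have few pieces, this requirement has to be enforced by local rules.

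### 3.1 The code and its expansion

With the data of Theorem 1, put

$$s=\Big\lceil\frac{1000\log S}{\log h}\Big\rceil,\qquad n=Dcs,\qquad \eta=\frac1{160D}.$$

Let $p$ be the smallest prime with $\eta p\ge2cs^2h^2n$, and put

$$k=p^D,\qquad M=3S,\qquad q=10kM,\qquad q_0=2mq.$$

Since $c,D\le h$ and $s=O(h)$, we have $p=h^{O(1)}$ and $k=h^{O(D)}$. All implied constants are absolute. For $C_0$ large we therefore have $480\le k\le m$ and $q_0\le S^4$, and so

$$h^s\ge S^{1000}>\max\{pq_0,\;q_0^2\}.\tag{2}$$

Let $\mathbb F$ be the field with $p$ elements. The set $\Sigma$ of *symbols* consists of the polynomials in $\mathbb F[X]$ of degree less than $n$, so that $|\Sigma|=S^{O(cD)}$. For $t\in\mathbb F$ let $\alpha_t=(X-t)^s$. For a tuple $u=(u_0,\dots,u_{c-1})$ write

$$u(t)=\sum_{i<c}u_i\,\alpha_t^{\,i}.$$

The *line code* $\mathcal C$ consists of the words $(u(t))_{t\in\mathbb F}$ that belong to $\Sigma^{\mathbb F}$ and have all $u_i\in\Sigma$. The $\alpha_t$ are distinct elements of an integral domain, so any $c$ symbols of such a word determine $u$.

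A *position* is a point $x\in\mathbb F^D$, and a *line* is an axis-parallel line of positions. The code $\mathcal Y$ consists of the words $y\in\Sigma^{\mathbb F^D}$ whose restriction to every line lies in $\mathcal C$. It is an $\mathbb F$-linear space.

Take a $D$-variate polynomial with individual degrees less than $c$, whose coefficients are elements of $\mathbb F[X]$ of degree less than $s$. Its values at the points $(\alpha_{x_1},\dots,\alpha_{x_D})$ form a codeword, and distinct polynomials give distinct codewords. Hence

$$|\mathcal Y|\ge p^{sc^D}\ge S^{1000c^D}.\tag{3}$$

An *entry* is a pair $(x,a)$ of a position and a symbol. We identify a word with its set of entries.

**Lemma 2** *Let $B\ge1$, and let $P$ be a set of at most $q_0$ tuples $u$ with components $u_i\in\Sigma^B$. Then*

$$\sum_{t\in\mathbb F}\big|\{u(t):u\in P\}\big|\ge(1-\eta)\,p\,|P|.$$

*Proof* We first prove a claim, following [14]. Let $U\subseteq\Sigma^B$ be nonempty with $|U|\le q_0$. Then each member of $U$ can be assigned at most $2s^2h^2n$ *exceptional* values of $t$, so that two distinct members are incongruent modulo $\alpha_t$ whenever $t$ is exceptional for neither.

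Combine the $B$ coordinates linearly, with random polynomial coefficients of degree less than $s$. Two distinct vectors collide with probability at most $p^{-s}$. By (2), some such combination is injective on $U$, and it preserves congruences. We may thus assume that $U$ consists of polynomials of degree less than $2n$.

There are fewer than $h^s$ jets $(f(t),f'(t),\dots,f^{(s-1)}(t))$ with $f\in U$ and $t\in\mathbb F$. Hence a nonzero polynomial $R_0(Y_0,\dots,Y_{s-1})$ with individual degrees less than $h$ vanishes on all of them. Write $R[f]=R(f,f',\dots,f^{(s-1)})$. For $f\in U$, the polynomial $R_0[f]$ vanishes on $\mathbb F$ and has degree at most $2shn<p$, so it is zero.

Let $R_{i+1}$ be the derivative of $R_i$ with respect to the highest-indexed variable occurring in it. Since $h<p$, this sequence reaches a nonzero constant within $sh$ steps, and we stop it there. Let $i(f)$ be the largest $i$ with $R_i[f]=0$. Call $t$ exceptional for $f$ if it is a root of some $R_i[f]$ with $i>i(f)$. There are at most $2s^2h^2n$ such values.

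Suppose that $f\ne g$ are congruent modulo $\alpha_t$, and that $t$ is exceptional for neither. Their jets at $t$ coincide. Both $i(f)$ and $i(g)$ then equal the largest index $i$ for which $R_i$ vanishes at this jet. Let $Y_j$ be the highest variable of $R_i$, and let $e$ be the order of vanishing of $g-f$ at $t$. Since $j<s\le e<p$, the derivative $(g-f)^{(l)}$ has order exactly $e-l$ for $l\le j$. Expanding $R_i$ gives

$$0=R_i[g]-R_i[f]\equiv R_{i+1}[f]\,(g-f)^{(j)}\pmod{(X-t)^{e-j+1}}.$$

The right-hand side has order exactly $e-j$, a contradiction. This proves the claim.

Now fix $u\in P$. For each $i<c$, apply the claim to the set of $i$-th components of those tuples in $P$ that begin with $u_0,\dots,u_{i-1}$. Call $t$ *regular* for $u$ if it is exceptional for none of the components of $u$. At least $(1-\eta)p$ values are regular. If $t$ is regular for two tuples $u\neq\tilde u$ that first differ in component $i$, then

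$$u(t)-\tilde u(t)\equiv\alpha_t^{\,i}(u_i-\tilde u_i)\not\equiv0\pmod{\alpha_t^{\,i+1}}.$$

Counting regular pairs $(u,t)$ proves the lemma. □

**Lemma 3** *Let $P\subseteq\mathcal Y$ with $|P|\le q_0$. The codewords in $P$ have at least $\frac{159}{160}k|P|$ distinct entries. If at least $k/3$ entries are selected from each codeword, at least $k|P|/4$ distinct entries are selected.*

*Proof* The restriction of a codeword to the hyperplane $x_D=t$ has the form $u(t)$, with $B=p^{D-1}$. By Lemma 2, the numbers of distinct restrictions to these hyperplanes sum to at least $(1-\eta)p|P|$. Repeating the argument inside each hyperplane gives at least $(1-\eta)^Dk|P|\ge\frac{159}{160}k|P|$ entries.

Thus listing the entries of all the codewords produces at most $k|P|/160$ repetitions. Listing only the selected entries produces no more, and $1/3-1/160>1/4$. □

### 3.2 The filter

Let $A$ be a set of entries, and let $\kappa=(x,a)$ be an entry. Obtain $A_0^\kappa$ from $A$ by deleting all entries at $x$ other than $\kappa$. Then perform $4D$ rounds, which sweep four times through the directions $1,\dots,D$.

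In round $j$, an entry is kept if it belongs to a word of $\mathcal C$ that lies on its line in the current direction and is contained in $A_{j-1}^\kappa$. The resulting set is $A_j^\kappa$. We say that $\kappa$ *passes the filter on $A$* if $\kappa\in A_{4D}^\kappa$.

**Lemma 4** *Let $|A|\le q$. Apart from at most $|A|/10$ exceptions, every entry that passes the filter on $A$ belongs to a codeword contained in $A$.*

*Proof* For a line $\ell$, let $P_\ell$ be the set of words of $\mathcal C$ on $\ell$ that are contained in $A$. We have $|P_\ell|<q_0$, since by Lemma 2 any $q_0$ words have more than $q$ entries. Applying Lemma 2 to $P_\ell$, the set $A$ has at least $(1-\eta)p|P_\ell|$ entries on $\ell$.

Call an entry *$j$-ambiguous* if it belongs to at least two words of $P_\ell$, where $\ell$ is its line in direction $j$. By Lemma 2, at most $2\eta p|P_\ell|$ incidences between words of $P_\ell$ and their entries involve such an entry. Summing over the lines in direction $j$, there are at most $4\eta|A|$ ambiguous incidences.

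Given $\kappa_0\in A$ and a target position $x'$, define a walk with steps $j=1,\dots,D$. Let $\ell$ be the line of $\kappa_{j-1}$ in direction $j$.

– If $\kappa_{j-1}$ belongs to no word of $P_\ell$, the walk stops without failing.

– If $\kappa_{j-1}$ is $j$-ambiguous, the walk *fails*.

– Otherwise, let $\kappa_j$ be the entry of its unique word whose position has $j$-th coordinate $x'_j$. The walk fails if $\kappa_j$ is $j$-ambiguous, and completes the step if not.

Choose $\kappa_0$ and $x'$ uniformly and independently. By induction, the probability of completing step $j$ at a given entry is at most $1/|A|$. Indeed, that entry must lie in a unique word, its predecessor must be one of the $p$ entries of this word, and $x'_j$ takes the required value with probability $1/p$.

By the same count, each ambiguous entry and each ambiguous incidence contributes at most $1/|A|$ to the probability of failing at step $j$. The walk therefore fails with probability at most $8D\eta=1/20$. Consequently, for all but $|A|/10$ starting entries, it fails for at most half of the targets. Fix such an entry $\kappa=\kappa_0$, at position $x$.

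Call a position *pinned* if at most one entry remains there. Suppose the walk to $x'$ does not fail. After round $j\le D$, the only entry that can remain at $(x'_1,\dots,x'_j,x_{j+1},\dots,x_D)$ is $\kappa_j$, and none remains if the walk has stopped. Hence the set $V$ of positions pinned after the first sweep has density at least $1/2$.

Now consider subcubes in which exactly the first $j$ coordinates are free. We claim that, after $j$ rounds of the second sweep, such a subcube is entirely pinned if $V$ has density greater than $j(c-1)/p$ in it. This is clear for $j=0$. For $j\ge1$, at least $c$ of its $p$ slices have density greater than $(j-1)(c-1)/p$, and so are already pinned. Each of its lines in direction $j$ then has $c$ pinned positions, and supports at most one word. This proves the claim. Since $D(c-1)/p<1/2$, every position is pinned after the second sweep.

Finally, suppose that $\kappa$ passes. No position is empty after the third sweep, since the fourth sweep would then empty all positions. Thus $A_{2D}^\kappa$ has exactly one entry at each position, and the third sweep deletes nothing. It follows that $A_{2D}^\kappa$ is a codeword, and it contains $\kappa$. □

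## 4 The lower bound

### 4.1 The instances

Let $r=\lceil c^D\log S\rceil+1$. We arrange $r$ copies of the filter in an acyclic network. Each *gate* has a *scope* of one or two positions, and a set of *parents*.

– For $0\le i\le r$ and each position $x$, there is a gate $[i,x]$ with scope $\{x\}$. The gates $[0,x]$ have no parents. The parent of $[i+1,x]$ is $[i,x,4D,x]$.

– For $0\le i<r$, $0\le j\le4D$ and positions $x,x'$, there is a gate $[i,x,j,x']$ with scope $\{x,x'\}$. For $j=0$ its parent is $[i,x']$. For $j\ge1$ it is *attached* to the line $\ell$ through $x'$ in the direction of round $j$, and its parents are the gates $[i,x,j-1,x'']$ with $x''\in\ell$.

– There is one *top* gate, with scope $\{x^*\}$ and parent $[r,x^*]$. The position $x^*$ is fixed in §4.3.

A *fact* is a gate together with an assignment of symbols to its scope. The facts of the gates $[i,x]$ are the entries of *layer $i$*.

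A *rule* of a gate is an assignment of symbols to the union of its scope and the scopes of its parents. If the gate is attached to a line, the assignment must restrict to a word of $\mathcal C$ on that line. A rule determines one fact at each parent, its *premises*, and one fact at the gate itself, its *conclusion*.

All of this is known to the algorithm. The hidden data are as follows. Let $\Gamma$ be the number of gates, and put $b=r+\lceil\log\Gamma\rceil+2$. Each fact $f$ receives a uniform *label* $\rho(f)\in\{0,1\}^b$. Each entry of the layers $0,\dots,r-1$ is declared *dead* with probability $\pi=240/k$. These choices are all independent.

In the *closed instance*, all top facts are dead as well. In the *instance with exit $a^*$*, the same holds except for the top fact with symbol $a^*$. All remaining facts are *alive*.

The variables $z$ consist of a binary encoding of one symbol for each position, a block $z_g$ of $b$ bits for each gate $g$, and auxiliary variables. Membership in the linear space $\mathcal Y$ is decided by a Boolean circuit of size $h^{O(D)}$. The auxiliary variables represent its wires, so that $h^{O(D)}$ clauses express that the symbol blocks encode a codeword. Since $r\le2h^{D+1}$, there are $h^{O(D)}$ variables in total. For $C_0$ large, we can pad their number to $m$.

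The $L_1$ distance from a block of variables to a fixed binary vector is affine on the cube. For a rule, let $\Delta(z)$ be the sum of the distances of its symbol blocks from the prescribed symbols, and of its parents' blocks from the labels of its premises. If the rule has gate $g$ and conclusion $f$, it contributes the piece

$$\begin{cases}2\|z_g-\rho(f)\|_1-1-8b\,\Delta(z)&\text{if $f$ is alive},\\[2pt]1-8b\,\Delta(z)&\text{if $f$ is dead}.\end{cases}\tag{4}$$

Each clause contributes $1-2\Delta(z)$, where $\Delta$ is now the distance of its variables from their falsifying assignment. We also include the zero piece. A gate has at most $|\Sigma|^{c+1}$ rules, so $N=S^{O(c^2D)}$. The coefficients are integers of magnitude $O(m^2)$.

A binary point *shows* a fact if its symbol blocks agree with the fact and the block of the gate equals the label. It *opens* a fact if $\Delta=0$ for some rule with that conclusion. At each gate, only the fact encoded by the symbol blocks can be shown or opened.

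The *strong oracle* takes a binary point and reports the facts shown, the status (dead or alive) of each fact opened, and the label of each live fact opened.

**Lemma 5** *(i) At a binary point, $v$ is a nonnegative integer. It is zero exactly when all clauses hold and a live fact is shown at every gate.*

*(ii) For $z\in[0,1]^m$, the pieces active at $z$ are determined by $z$ and the answer of the strong oracle at a coordinatewise rounding $\hat z$ of $z$.*

*Proof* (i) Suppose $v(z)=0$. The clauses hold, so the symbols form a codeword, which induces a rule at every gate. Proceed through the gates in topological order. If the premises of the induced rule are shown, then $\Delta=0$, and (4) forces its conclusion to be alive and shown. Conversely, under the stated conditions the induced rules give pieces of value $-1$. All other rules, and all clauses, have $\Delta\ge1$ and give negative pieces.

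(ii) If a rule has $\Delta(\hat z)\ne0$, then $\Delta(z)\ge1/2$. Its piece is negative at $z$, and hence inactive. The facts shown determine which rules have $\Delta(\hat z)=0$. For these rules, the labels of the premises can be read from $\hat z$, and the strong oracle supplies the rest of (4). The remaining pieces involve no hidden data. □

The simulation in (ii) requires no additional memory between calls. It therefore suffices to consider algorithms that use the strong oracle.

### 4.2 Progress within an interval of calls

An entry of layer $i$ is *touched* by a call if it is shown or opened. One call touches at most $k$ entries of each layer. For an interval $J$ of consecutive calls, let $Q_i(J)$ be the set of entries of layer $i$ touched during $J$.

**Lemma 6** *Run a deterministic $S$-bit algorithm on the closed instance for fewer than $2^r$ calls to the strong oracle. With probability at least $1-2^{-S}$, for all intervals $J$ and all $i<r$,*

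$$|Q_i(J)|\le q\quad\Longrightarrow\quad|Q_{i+1}(J)|\le\tfrac3{10}\,q.\tag{5}$$

*Proof* Fix a starting time and a state, and consider the run that begins there. We bound the probabilities of two kinds of bad event for this run.

*Guessed labels.* Call a fact *guessed* if, when it is first shown, its label has not been reported by an earlier call of this run. Each call tests at most $\Gamma$ labels for equality and then reports some labels. Given the history, a label that has been neither shown nor reported is uniform among the values not yet tried for it. A test of such a label thus succeeds with probability at most $1/(2^b-2^r)$. The probability that $M$ or more facts are guessed is at most

$$\Big(\frac{2^r\Gamma}{2^b-2^r}\Big)^M\le2^{-M}.$$

*Codewords with few dead entries.* Fix $i<r$, and condition on all labels and on all statuses outside layer $i$. List the first $q$ distinct entries touched in layer $i$, or all of them if there are fewer. Order the entries within a call in a fixed way, and expose the status of each entry when it is listed. The run depends only on statuses already exposed. Hence each newly listed entry is dead with conditional probability $\pi$.

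The bad event is that the list contains $M$ codewords whose union has fewer than $M$ dead entries.

A codeword becomes a *candidate* when $\lceil k/2\rceil$ of its entries have been listed. There are at most $40M$ candidates, since by Lemma 3 any $40M+1$ of them would account for more than $q$ listed entries. Number the candidates in order of appearance, breaking ties in a fixed way.

Fix $I\subseteq\{1,\dots,40M\}$. Whenever a candidate with number in $I$ appears, *mark* its unlisted entries; there are $\lfloor k/2\rfloor\ge k/3$ of them. Let $\nu$ count the marked entries listed so far, and let $\delta$ count the dead ones among these. Entries are marked before their statuses are exposed, so

$$2^{-\delta}(1-\pi/2)^{-\nu}$$

is a martingale with mean one.

If the bad event occurs and $I$ numbers the $M$ codewords involved, then at the end $\delta<M$, and $\nu\ge kM/4$ by Lemma 3. Markov's inequality and a union bound over $I$ bound the probability of the bad event by

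$$2^{40M}\,2^M(1-\pi/2)^{kM/4}\le2^{41M}e^{-30M}\le2^{-M}.$$

*Conclusion.* Take a union bound over starting times, states and layers. Some bad event occurs with probability at most $2^r2^S(r+1)2^{-M}\le2^{-S}$, since $2r\le S$ for $C_0$ large. Suppose that none occurs.

Let $|Q_i(J)|\le q$, and consider the run from the actual state at the beginning of $J$. Let $A\subseteq Q_i(J)$ be the set of entries of layer $i$ shown during $J$. Labels of dead facts are never reported, so every dead entry of $A$ is guessed. Thus $A$ has fewer than $M$ dead entries, and hence contains fewer than $M$ codewords.

Call $\kappa=(x,a)$ *spoiled* if some guessed fact of the gate $[i+1,x]$, or of a gate $[i,x,j,x']$, assigns $a$ to $x$. Each guessed fact spoils at most one entry.

Let $\kappa$ be unspoiled. Consider a fact of $[i,x,j,x']$ that assigns $a$ to $x$ and $a'$ to $x'$. If it is shown during $J$, it was opened earlier in $J$, so the premises of one of its rules were shown during $J$. Induction on $j$ gives $(x',a')\in A_j^\kappa$. Likewise, if $\kappa\in Q_{i+1}(J)$, then it was opened during $J$, and its premise was shown. Hence $\kappa$ passes the filter on $A$.

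By Lemma 4,

$$|Q_{i+1}(J)|\le M+\frac q{10}+kM\le\frac3{10}\,q.\qquad\square$$

### 4.3 Proof of Theorem 1

Let $W$ be the set of codewords all of whose entries are alive in all layers. Each codeword belongs to $W$ with probability

$$\lambda=(1-\pi)^{kr}\ge2^{-480r}\ge S^{-960c^D}.$$

By (3), $\lambda|\mathcal Y|\ge2q_0$. Since $|W|\le|\mathcal Y|$ and $\mathbb E|W|=\lambda|\mathcal Y|$, it follows that $\mathbb P[|W|\ge q_0]\ge\lambda/2$.

When $|W|\ge q_0$, Lemma 3 gives a position at which the words of $W$ take at least $q_0/2=mq$ values. We can therefore fix $x^*$ so that the event

$$E=\big\{\,|\{y_{x^*}:y\in W\}|\ge mq\,\big\}$$

has probability at least $\lambda/(2k)$.

The hard distribution draws the hidden data conditionally on $E$, and then draws the exit $a^*$ uniformly from $\{y_{x^*}:y\in W\}$. A word of $W$ with symbol $a^*$ at $x^*$, completed by the correct labels and auxiliary variables, has value zero by Lemma 5. The optimal value is therefore zero.

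Fix the random seed of the algorithm, pass to the strong oracle, and count the output as one further call. There are fewer than $2^r$ calls. Conditionally on $E$, property (5) fails for the run on the closed instance with probability at most

$$2^{-S}\cdot2k/\lambda\le2k\,2^{480r-S}\le1/m,$$

for $C_0$ large.

Suppose that (5) holds. We claim that every interval $J$ with $|Q_i(J)|>q-k$ contains at least $2^i$ calls. This is clear for $i=0$. Let $|Q_{i+1}(J)|>q-k$, and split $J$ greedily into maximal consecutive intervals that each touch at most $q$ entries of layer $i$. There are at least three of them, by (5) and $6q/10<q-k$. Each, except possibly the last, touches more than $q-k$ entries of layer $i$. By induction, two of them contain at least $2^i$ calls each, which proves the claim.

The run on the closed instance thus shows fewer than $q$ entries of layer $r$. This run does not depend on the draw of $a^*$, so it shows $(x^*,a^*)$ in layer $r$ with probability at most $1/m$. If it does not, the top fact with symbol $a^*$ is never opened, and the run on the instance with exit $a^*$ is identical. Its output does not show $(x^*,a^*)$ in layer $r$, and so has value at least $1$ by Lemma 5.

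The success probability is at most $2/m$ for every seed, and the theorem follows. □

## 5 Application to probabilistically constrained optimization

The application in [1] is to chance constraints with finite support. The lower bound persists there, even for very simple constraints. Consider

$$\min\big\{\,f(w):\ \mathbb P[w_\xi\ge1]\ge\tfrac12,\ \ w\in[0,1]^{2m}\,\big\},\tag{6}$$

where $\xi$ is uniform on $\{1,\dots,2m\}$ and $f$ is a maximum of nondecreasing affine functions. The big-$M$ reformulation has the constraints $1-w_j\le\zeta_j$, with $\zeta$ binary and $\sum_j\zeta_j\le m$. On $[0,1]^{2m}$ its value function is $f(\mathbf 1-\zeta)$.

**Corollary 2** *Theorem 1 also holds for the Benders' reformulation of (6), with $m$ additional pieces and with the oracle available at every $\zeta\in[0,1]^{2m}$.*

*Proof* Associate $w_j$ with the literal $z_j$, and $w_{m+j}$ with the literal $1-z_j$. In each term $\|z_g-\rho(f)\|_1$ of (4), replace every literal by its variable. In each $\Delta$, replace every literal by one minus the variable of the opposite literal. The resulting pieces are nondecreasing, are at most $2b-1$ on the cube, and agree with the original ones at $w=(z,\mathbf 1-z)$. Define the objective by adding the pieces

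$$2b\,(4w_j+4w_{m+j}-5),\qquad j=1,\dots,m.$$

A feasible binary $\zeta$ gives a vector $w=\mathbf 1-\zeta$ with at least $m$ ones. Either some pair $w_j,w_{m+j}$ sums to two, and the objective is at least $6b$, or $w=(z,\mathbf 1-z)$ and the objective equals $v(z)$.

It remains to simulate a fractional query. If some pair sums to at least $3/2$, only added pieces are active. Otherwise, set $\hat z_j=1$ exactly when $w_j>3/4$. For every rule with $\Delta(\hat z)\ne0$, the rewritten $\Delta$ is at least $1/4$, so its piece is negative. As in Lemma 5, one call to the strong oracle determines all active pieces. The proof of Theorem 1 now applies unchanged. □

## 6 Conclusions and perspectives

The absence of an aggregation technique noted in [1] reflects a property of the binary problem itself. No fixed polynomial amount of memory keeps the number of oracle calls polynomial in the dimension and the number of Benders' cuts. This remains true with arbitrary stabilization, exact subproblem solutions, fractional queries and unlimited work on the master problem.

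Two quantitative questions remain. First, for memory $N^\theta$ with $\theta$ small and fixed, Theorem 1 gives only a polynomial lower bound, of degree $2^{\Omega(1/\theta)}$ in $N$. We do not know whether a superpolynomial bound holds for some fixed $\theta$. Second, enumeration solves every instance with $2^m$ calls, and we have not determined the best exponent $\gamma$ in Corollary 1.

Finally, these are worst-case results, and they do not question the usefulness of bundle resets in practice. They show that any polynomial guarantee for such resets must use structure beyond convexity and a bound on the number of cuts.
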